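# An Optimal Penalty for Contrast Feature Selection with Bayesian Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The method of contrasting distributions estimates the average risk of two Bayesian histograms by the empirical risk corrected with a Rademacher penalty. We compute this penalty exactly and show that it need not tend to zero when there are as many cells as observations. We then replace it with a closed-form penalty that does not involve the number of cells. The new bound is two-sided and holds for every distribution and sample size. At high confidence levels its leading constant cannot be reduced for any nondegenerate sequence of distributions, and its worst-case width is asymptotically the smallest attainable by any estimate of the average risk.

## 1. INTRODUCTION

Monitoring systems and biological assays often record hundreds of features for a modest number of objects, and most of the features have to be discarded. This can be done inside the learning algorithm, by a wrapper around it, or by a filter that precedes it [1]. Many filters score a subset of features with an informational quantity [2]. A histogram on $j$ features has at least $2^j$ cells, so the usefulness of such a score depends on how its error grows with the number of cells.

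Tsurko and Michalski [3] score a subset by the cross-entropy between each class and the Bayesian histogram of the other class. Their main theorem is a formula for the Rademacher penalty [4] of these histograms, from which they obtain a lower confidence bound on the average risk. Both correction terms of that bound grow with the number of cells.

Three other lines of work are close to this problem. The first concerns large alphabets. Drukh and Mansour [5] showed that the leave-one-out estimate of the logarithmic loss from $\ell$ observations has error of approximately $\ell^{-1/2}$ for any distribution. Sabato and Shalev-Shwartz [6] used estimates of the generalization error to rank features with many values. Sharp deviation bounds for the Kullback–Leibler error of a single Bayesian histogram, a different quantity, are given in [7].

The second line consists of hold-out arguments [8] and empirical Bernstein inequalities [9]. They apply to one class at a time, conditionally on the other class. This already removes the number of cells, but adding the two bounds loses a constant factor.

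The third line is the asymptotic theory of cross-validation. Under stability conditions, the sample variance of the losses gives asymptotically exact intervals [10]. The work [11] proposes adding to this variance the products of the mutual influences of observations, and leaves the consistency of that estimate unproved. A term of the same form occurs in the isometry for anticipating Poisson integrals [12]. Our variance estimate is the histogram form of this correction.

In this work, we first obtain the exact Rademacher penalty, which corrects the formula of [3], and bound it from below. The main result, Theorem 2, is a finite-sample Bernstein inequality with the corrected variance and leading constant $\sqrt2$. It needs no assumption on the distribution, the partition or stability. Theorem 3 shows that it is sharp. To our knowledge, the works above do not yield such an inequality. The proof counts the fixed points of a random monotone map. This is a discrete relative of the counting of preimages in anticipating changes of measure [13]; for Poisson identities under a quasi-nilpotence condition, see [14].

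## 2. PENALTIES IN THE METHOD OF CONTRASTING DISTRIBUTIONS

### 2.1. Average Risk

Let $(x_j,y_j)$, $j=1,\dots,\ell$, be independent pairs with distribution $P$ on $\mathbb R^n\times\{0,1\}$. The space of objects is divided in advance into cells $\sigma_1,\dots,\sigma_k$. We write $\bar y=1-y$, $\omega=(i,y)$ and $\bar\omega=(i,\bar y)$.

Let $p_\omega=p_i^y$ be the probability that an object lies in $\sigma_i$ and has class $y$, and let $n_\omega=n_i^y$ be the number of such objects in the sample. The class probabilities and class sizes are $\pi_y=\sum_ip_i^y$ and $\ell_y=\sum_in_i^y$. The Bayesian histograms, the losses and the average risk of [3] are

$$
\varphi_y^b(i)=\frac{n_i^y+1}{\ell_y+k},\qquad L_\omega=L_i^y=-\ln\varphi^b_{\bar y}(i),\qquad \mathrm M=\sum_\omega p_\omega L_\omega .
$$

For every $m\ge\max(\ell_0,\ell_1)$, all losses lie in the interval

$$
I_m=\left[\ln\frac{m+k}{m+1},\ \ln(m+k)\right],\tag{1}
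$$

whose length is $\ln(m+1)$. Throughout, $B=\ln(\ell+1)$.

### 2.2. Empirical Risk

The empirical risk is $\mathrm M_e=\ell^{-1}\sum_\omega n_\omega L_\omega$. Put $h(0)=0$ and $h(q)=q\ln(1+1/q)$ for $q>0$. This function is increasing, concave and less than one. We measure the variability of $\mathrm M_e-\mathrm M$ by

$$
\hat v=\frac1\ell\sum_\omega n_\omega(L_\omega-\mathrm M_e)^2+\frac{2K}{\ell},\qquad K=\sum_{i=1}^kh(n_i^0)\,h(n_i^1).\tag{2}
$$

The first term is the sample variance of the losses. The second accounts for the fact that two objects of different classes in one cell lower each other's loss. Only occupied cells enter (2). Since $K\le\ell/2$, we always have $\hat v\le B^2/4+1$.

### 2.3. Rademacher Complexity

Let $F_m$ be the set of Bayesian histograms that $m$ observations can produce on the given partition. Its elements are $\varphi(i)=(r_i+1)/(m+k)$ with integers $r_i\ge0$ that sum to $m$. Put $F=F_{\ell_0}\times F_{\ell_1}$.

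Attach independent symmetric signs to the observations, and let $\Delta_i^y$ be the sum of the signs of class $y$ in cell $i$. The Rademacher penalty is

$$
R(F)=\frac1\ell\max_{(\varphi_0,\varphi_1)\in F}\left|\sum_{i=1}^k\left(\Delta_i^0\ln\varphi_1(i)+\Delta_i^1\ln\varphi_0(i)\right)\right|.
$$

The bound stated in [3] at confidence level $1-\eta$ is

$$
\mathrm M>\mathrm M_e-2R(F)-3\ln\bigl(k+\max(\ell_0,\ell_1)\bigr)\sqrt{\frac{2\ln(1/\eta)}{\ell}}.\tag{3}
$$

**Lemma 1.** *The value $Q_m(\Delta)=\max_{\varphi\in F_m}\sum_i\Delta_i\ln\varphi(i)$ equals $G-\ln(m+k)\sum_i\Delta_i$, where*

- *$G=\ln(m+1)\max_i\Delta_i$ if all $\Delta_i$ are negative;*
- *otherwise $G$ is the sum of the $m$ largest numbers in the list $\max(\Delta_i,0)\ln(1+1/j)$, $1\le i\le k$, $j\ge1$.*

The second case is an instance of the classical marginal allocation rule [15].

**Theorem 1.** *For all $k,\ell_0,\ell_1$,*

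$$
R(F)=\frac1\ell\max\left\{Q_{\ell_1}(\Delta^0)+Q_{\ell_0}(\Delta^1);\ Q_{\ell_1}(-\Delta^0)+Q_{\ell_0}(-\Delta^1)\right\}.\tag{4}
$$

*Suppose that both classes are uniform on $k\ge2$ cells. Put $m=\min(\ell_0,\ell_1)$ and $\kappa=\min(k,m)$. If $m\ge1$, then*

$$
\mathbb E\left[R(F)\mid\ell_0,\ell_1\right]\ge\frac{\sqrt{m\kappa}}{8\ell}\ln\left(1+\lfloor m/\kappa\rfloor\right).\tag{5}
$$

The formula in [3] maximizes over a continuous simplex instead of $F_m$. As printed, it also takes the lower limit of $\varphi_{\bar y}$ from the size of class $y$, so it can understate the penalty. For example, let $k=2$, $\ell_0=2$, $\ell_1$ be even, $\Delta^0=(1,-1)$ and $\Delta^1=(0,0)$. That formula gives $\ell^{-1}\ln3$, while the true value is $\ell^{-1}\ln(\ell_1+1)$.

Inequality (5) shows that even the exact penalty can stay bounded away from zero when $k$ is of order $\ell$ or larger. Proofs of all results are collected in the Appendix.

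### 2.4. An Average Risk Estimate Independent of the Number of Cells

The Rademacher penalty protects every pair in $F$, whereas feature selection uses only the fitted pair $(\varphi_0^b,\varphi_1^b)$. We study this pair directly, beginning with a single cell. Write

$$
\mathrm{po}(q;a)=e^{-a}\frac{a^q}{q!},\qquad H(a)=\sum_{q\ge0}h(q)\,\mathrm{po}(q;a),\qquad g_m(q)=\ln(1+\min(q,m)).
$$

**Lemma 2.** *Let $a,b\ge0$, $0<\varepsilon<1/6$ and $|\lambda|\le\varepsilon/2$, and let $m_0,m_1\ge0$ be integers. Suppose that the sequences $\alpha(r)=\alpha(0)-\lambda g_{m_1}(r)$ and $\beta(q)=\beta(0)-\lambda g_{m_0}(q)$ take values in $[1-\varepsilon,1+\varepsilon]$. Put*

$$
\nu(q,r)=\mathrm{po}(q;a\alpha(r))\,\mathrm{po}(r;b\beta(q)),\qquad T=\sum_{q,r\ge0}\nu(q,r)-1,\qquad\gamma=H(a)H(b).
$$

*Then $T\ge0$,*

$$
\frac{\lambda^2}{(1+\varepsilon)^2}\left[(1-\varepsilon)^2\gamma-\frac{2a}{m_0+1}-\frac{2b}{m_1+1}\right]\le T\le\lambda^2\gamma\,\frac{1+2\varepsilon+11\varepsilon^2}{(1-\varepsilon)^2},\tag{6}
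$$

*and*

$$
\sum_{q,r\ge0}\nu(q,r)\exp\left(-\frac{\lambda^2h(q)h(r)}{1-6\varepsilon}\right)\le1.\tag{7}
$$

Each count in $\nu$ changes the mean of the other, so the total mass of $\nu$ can exceed one. By (7), an observable factor compensates for the excess. This is the origin of the term $K$ in (2).

**Theorem 2.** *For every distribution $P$, every partition, every $\ell\ge1$ and every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
|\mathrm M-\mathrm M_e|\le\mathcal B(\eta):=\sqrt{\frac{2\hat v\,t}{\ell}}+\frac{7\,t\ln(\ell+1)}{\ell},\qquad t=\ln\frac{(\ell+1)^3}{\eta}.\tag{8}
$$

For small samples it is useful to combine (8) with the bound given by the standard hold-out argument.

**Statement.** *With probability at least $1-\eta$,*

$$
|\mathrm M-\mathrm M_e|\le\mathrm{pen}(\eta):=\min\left\{\mathcal B(\eta/2);\ \ln\bigl(1+\max(\ell_0,\ell_1)\bigr)\sqrt{\frac{3\ln(8/\eta)}{2\ell}}\right\}.\tag{9}
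$$

*For $\eta\le1/3$ and every sample, $\mathrm{pen}(\eta)$ is at most half of the last term subtracted in (3).*

Thus the Rademacher term can be deleted from (3) altogether, and the remaining term can be halved.

### 2.5. Optimality of the Estimate

**Theorem 3.** *Fix $\delta,\rho\in(0,1)$. Let $\ell\to\infty$, and let $t_0=\ln(1/\eta)\to\infty$ with $t_0\le\ell^{1-\rho}$.*

*(a) Let $P$ and the partition depend on $\ell$ in any way such that $\pi_0,\pi_1$ are bounded away from zero and $\mathbb P\{\hat v\ge v_0\}\to1$ for some constant $v_0>0$. Then for every constant $C_0$, either sign, and all large $\ell$,*

$$
\mathbb P\left\{\pm(\mathrm M_e-\mathrm M)>(1-\delta)\sqrt{\frac{2\hat v\,t_0}{\ell}}+\frac{C_0Bt_0}{\ell}\right\}>\eta .
$$

*(b) For all large $\ell$, every partition with $k\ge2$, and every function $\widehat{\mathrm M}$ of the sample, there is a distribution for which*

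$$
\mathbb P\left\{|\widehat{\mathrm M}-\mathrm M|>(1-\delta)B\sqrt{\frac{t_0}{2\ell}}\right\}>\eta .
$$

Suppose in addition that $t_0/\ln\ell\to\infty$, so that $t\sim t_0$ in (8). Part (a) then says that the leading constant of (8) is exact for every nondegenerate sequence of distributions. Part (b), Theorem 2 and the inequality $\hat v\le B^2/4+1$ determine the smallest nonrandom half-width of a distribution-free confidence interval for $\mathrm M$. For every $k\ge2$ it equals

$$
(1+o(1))\,\ln\ell\,\sqrt{\frac{\ln(1/\eta)}{2\ell}} .
$$

### 2.6. Selection of Contrasting Features

Fix a partition for each nonempty subset $C$ of the $n$ features. Let $\mathrm{pen}_C$ be the penalty (9) for this partition at level $\eta_C=\eta\big/\bigl(n\binom n{|C|}\bigr)$. These levels sum to $\eta$, so with probability at least $1-\eta$ all the bounds hold together.

Let $\hat C$ maximize $\mathrm M_e(C)-\mathrm{pen}_C$ over a list $\mathcal C$ of subsets. The list may depend on the data, as the greedy chain of [3] does. On the same event,

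$$
\mathrm M(\hat C)\ge\mathrm M_e(\hat C)-\mathrm{pen}_{\hat C}\ge\max_{C\in\mathcal C}\left(\mathrm M(C)-2\,\mathrm{pen}_C\right).
$$

For fixed $\eta$, the penalty tends to zero whenever $|C|\ln n=o(\ell/\ln^2\ell)$. By (5), the expected Rademacher penalty for balanced classes is already bounded away from zero at $\lceil\log_2\ell\rceil$ independent uniform binary features.

These results concern the accuracy with which $\mathrm M$ is known. The functional itself contains the entropies of the two classes, so uninformative features can also increase it. A nonrandom normalization such as $\ln k$ can be subtracted from both risks without changing any of the bounds.

## 3. APPLICATIONS OF THE ESTIMATE

### 3.1. A Fine Partition

Let both classes have probability $1/2$ and be uniform on the cells, with $\ell/(2k)\to a\in(0,\infty)$. Let $\xi$ be a Poisson variable with mean $a$. By the law of large numbers for occupancy counts, the two terms of (2) converge in probability to

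$$
\operatorname{Var}\ln(1+\xi)\qquad\text{and}\qquad H(a)^2/a .
$$

Both limits are equivalent to $a\ln^22$ as $a\to0$. Hence $K$ can carry nearly half of the variance.

On the event constructed in the proof of Theorem 3(a), $\hat v$ stays bounded and $2K/\ell$ keeps its positive limit. Therefore (8) becomes false if $K$ is deleted. The ordinary empirical Bernstein inequality does not extend to fitted histograms.

### 3.2. Size of the Penalties

The table evaluates the formulas for $\eta=0.05$, $\ell_0=\ell_1$ and arbitrary $k$.

| $\ell$ | Correction in (3), at least | First entry of (9) | Second entry of (9) |
|---|---|---|---|
| $10^3$ | $2R(F)+1.44$ | $0.22\sqrt{\hat v}+1.18$ | $0.54$ |
| $10^6$ | $2R(F)+0.096$ | $0.0095\sqrt{\hat v}+0.0044$ | $0.036$ |

The hold-out entry is the smaller one for small samples. Theorem 2 takes over for large samples with moderate variance.

## 4. CONCLUSION

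We have found the exact Rademacher penalty for Bayesian histograms and shown that it cannot handle fine partitions. For the fitted pair of histograms it can be replaced by the penalty (9), which is computed in one pass over the occupied cells. This increases the number of features whose joint risk can be estimated from logarithmic to almost linear in the sample size.

The new bound is not uniform over $F$, and the partitions must be chosen before sampling. It is valid at every confidence level, while the exactness of its leading constant is proved for $\ln\ell\ll\ln(1/\eta)\le\ell^{1-\rho}$.

## APPENDIX

We use the inequalities of Hoeffding and Bernstein, and the Poincaré inequality $\operatorname{Var}g(\xi)\le a\,\mathbb E(g(\xi+1)-g(\xi))^2$ for a Poisson variable $\xi$ with mean $a$; see [16].

**Proof of Lemma 1.** We have to maximize $\sum_i\Delta_i\ln(1+r_i)$. Suppose that all $\Delta_i<0$. Since $\prod_i(1+r_i)\ge1+m$, the sum is at most $\ln(m+1)\max_i\Delta_i$. Equality holds when all $m$ units are placed in a cell with the largest $\Delta_i$.

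In the other case the sum is at most $\sum_i\sum_{j\le r_i}\max(\Delta_i,0)\ln(1+1/j)$, which consists of $m$ members of the list. If some $\Delta_i>0$, the $m$ largest members are positive and form an initial segment in $j$ for each $i$. The lengths of these segments give an allocation that attains $G$. If $\max_i\Delta_i=0$, we place all units in a cell with $\Delta_i=0$. ∎

**Proof of Theorem 1.** The two histograms vary independently. As in [3], formula (4) follows from the lemma and the identity $\max|A|=\max(\max A,\max(-A))$.

To prove (5), let $\ell_y=m$. The number $\ell R(F)$ is at least half the range of $\sum_i\Delta_i^y\ln\varphi(i)$ over $F_{\ell_{\bar y}}$. Form $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of cells and put $S_i=\Delta^y_{2i-1}-\Delta^y_{2i}$. At most $\kappa$ of the $S_i$ are nonzero. If there are any, divide the $\ell_{\bar y}$ units among these pairs, giving each at least $\lfloor m/\kappa\rfloor$. Compare placing each share in the cell with the larger $\Delta^y$ and in the cell with the smaller one. This gives

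$$
\ell R(F)\ge\frac12\ln\left(1+\lfloor m/\kappa\rfloor\right)\sum_i|S_i| .
$$

With $a=2m/k$ we have $\mathbb ES_i^2=a$ and $\mathbb ES_i^4\le a+3a^2$. By Hölder's inequality, $\mathbb E|S_i|\ge a/\sqrt{1+3a}$. Since $1+3a\le7m/\kappa$,

$$
\sum_i\mathbb E|S_i|\ge\frac{2\sqrt{m\kappa}}{3\sqrt7}\ge\frac{\sqrt{m\kappa}}4 .\qquad∎
$$

**Proof of Lemma 2.** If $ab=0$, then $\nu$ is a probability distribution and $\gamma=0$, so the claims are immediate. Let $a,b>0$, and put $a_\pm=(1\pm\varepsilon)a$, $b_\pm=(1\pm\varepsilon)b$ and $\nabla\alpha(r)=\alpha(r+1)-\alpha(r)$.

Call a pair of sequences $(\alpha,\beta)$ *admissible* if both take values in $[1-\varepsilon,1+\varepsilon]$, both are monotone in the same direction, and $|\nabla\alpha(r)|,|\nabla\beta(r)|\le\varepsilon/(r+1)$. The pair in the lemma is admissible. Steps 1–3 concern arbitrary admissible pairs, with $\nu$ and $T$ defined by the same formulas.

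*Step 1: fixed points.* Let $\Pi,\Pi'$ be independent Poisson processes of unit rate. Then $\nu(q,r)$ is the probability that $(q,r)$ solves

$$
q=\Pi(a\alpha(r)),\qquad r=\Pi'(b\beta(q)).
$$

The map $q\mapsto\Pi(a\alpha(\Pi'(b\beta(q))))$ is nondecreasing and bounded, so a solution exists. Let $\nu^\circ$ be the law of the solution with the least $q$. The measure $\nu-\nu^\circ$ is nonnegative and has mass $T$; in particular, $T\ge0$. Every solution satisfies

$$
\Pi(a_-)\le q\le\Pi(a_+),\qquad\Pi'(b_-)\le r\le\Pi'(b_+).\tag{A.1}
$$

Since $h$ is concave, so is $H$, and $H(0)=0$. Hence $H(a_+)\le(1+\varepsilon)H(a)$ and $H(a_-)\ge(1-\varepsilon)H(a)$. As $h$ is increasing and less than one, (A.1) gives

$$
\sum h(q)h(r)\nu^\circ(q,r)\ge(1-\varepsilon)^2\gamma,\qquad\sum h(q)h(r)\nu(q,r)\le(1+\varepsilon)^2\gamma+T.\tag{A.2}
$$

*Step 2: an identity for $T$.* Put $\Phi(q,r)=\mathbb P\{\Pi(a\alpha(r))\ge q\}$ and $\Psi(q,r)=\mathbb P\{\Pi'(b\beta(q))\ge r\}$. Then

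$$
1+T=\sum_{q,r\ge0}[\Phi(q,r)-\Phi(q+1,r)]\,[\Psi(q,r)-\Psi(q,r+1)].
$$

Expand the product. The four series converge absolutely, since their terms are at most $\mathbb P\{\Pi(a_+)\ge q\}\,\mathbb P\{\Pi'(b_+)\ge r\}$. Shifting the indices and using $\Phi(0,r)=\Psi(q,0)=1$, we get

$$
T=\sum_{q,r\ge1}[\Phi(q,r)-\Phi(q,r-1)]\,[\Psi(q,r)-\Psi(q-1,r)].
$$

The derivative of $\mathbb P\{\Pi(x)\ge q+1\}$ in $x$ is $\mathrm{po}(q;x)$. With $\alpha^\theta=\alpha+\theta\nabla\alpha$ and $\beta^{\theta'}=\beta+\theta'\nabla\beta$, it follows that

$$
T=\int_0^1\!\!\int_0^1\sum_{q,r\ge0}ab\,\nabla\alpha(r)\nabla\beta(q)\,\mathrm{po}(q;a\alpha^\theta(r))\,\mathrm{po}(r;b\beta^{\theta'}(q))\,d\theta\,d\theta'.\tag{A.3}
$$

*Step 3: a rough bound.* Let $T^*$ be the supremum of $T$ over admissible pairs. It is finite because $\nu(q,r)\le e^{2\varepsilon(a+b)}\mathrm{po}(q;a_+)\mathrm{po}(r;b_+)$. The pair $(\alpha^\theta,\beta^{\theta'})$ is again admissible, so (A.3) gives

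$$
T^*\le\varepsilon^2\sup\sum_{q,r}w(q,r)\nu(q,r),\qquad w(q,r)=\frac{ab}{(q+1)(r+1)},
$$

where the supremum is over admissible pairs. Put $\gamma'=(1-e^{-a})(1-e^{-b})/(1-\varepsilon)^2$. Note that $\sum_q\mathrm{po}(q;x)/(q+1)=(1-e^{-x})/x$ decreases in $x$.

For $q\le a_-$ we have $\mathrm{po}(q;a\alpha(r))\le\mathrm{po}(q;a_-)$. Summing first over $r$ and then over $q$ shows that these terms contribute at most $\gamma'$. The same holds for the terms with $r\le b_-$.

In the remaining terms $w\le(1-\varepsilon)^{-2}$. Their contribution is therefore at most $\sum w\nu^\circ+T^*/(1-\varepsilon)^2$, and $\sum w\nu^\circ\le\gamma'$ by (A.1). Thus $T^*\le3\varepsilon^2\gamma'+\varepsilon^2T^*/(1-\varepsilon)^2$. Since $H(a)\ge(1-e^{-a})\ln2$ and $\varepsilon<1/6$,

$$
T^*\le\frac{3\varepsilon^2\gamma}{(1-2\varepsilon)\ln^22}\le10\varepsilon^2\gamma.\tag{A.4}
$$

*Step 4: the pair in the lemma.* Here $|\nabla\alpha(r)|,|\nabla\beta(r)|\le\varepsilon/(2r+2)$. Hence the delayed sequences $\tilde\alpha(r)=\alpha^\theta(\max(r-1,0))$ and $\tilde\beta(q)=\beta^{\theta'}(\max(q-1,0))$ are still admissible. Let $\tilde\nu$ be their measure.

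In (A.3), replace $(q,r)$ by $(q-1,r-1)$. Use $x\,\mathrm{po}(q-1;x)=q\,\mathrm{po}(q;x)$ and $r\nabla\alpha(r-1)=-\lambda h(r)\mathbb I\{r\le m_1\}$, and likewise for $\beta$. We obtain

$$
T=\lambda^2\int_0^1\!\!\int_0^1\sum_{q\le m_0,\ r\le m_1}\frac{h(q)h(r)}{\tilde\alpha(r)\tilde\beta(q)}\,\tilde\nu(q,r)\,d\theta\,d\theta'.
$$

The upper bound in (6) follows from (A.2) and (A.4). For the lower bound, replace $\tilde\nu$ by $\tilde\nu^\circ$ and use (A.2). By (A.1) and Markov's inequality, the pairs with $q>m_0$ or $r>m_1$ have $\tilde\nu^\circ$-mass at most $a_+/(m_0+1)+b_+/(m_1+1)$.

Finally, let $\psi=\lambda^2/(1-6\varepsilon)$. For $0\le x\le1$ we have $e^{-\psi x}\le1-x\psi/(1+\psi)$. By (A.2), the left-hand side of (7) is at most

$$
1+T-\frac{\lambda^2(1-\varepsilon)^2\gamma}{1-6\varepsilon+\varepsilon^2}.
$$

By (6) this does not exceed one, because

$$
(1-6\varepsilon+\varepsilon^2)(1+2\varepsilon+11\varepsilon^2)=1-4\varepsilon-64\varepsilon^3+11\varepsilon^4\le(1-\varepsilon)^4 .\qquad∎
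$$

**Proof of Theorem 2.** By (1), $|\mathrm M-\mathrm M_e|\le B$. For $\ell\le64$ we have $7t\ge21\ln(\ell+1)\ge\ell$, so (8) is trivial. Let $\ell>64$; then $B>4$ and $t>2$.

Fix integers $m_0,m_1\ge0$ with sum $\ell$, a point $c\in I_\ell$, a number $s>0$ and a sign. Put $\lambda=\pm1/(6B+s)$ and $\varepsilon=B|\lambda|$. For an arbitrary array of counts define

$$
u_\omega=\ln(m_{\bar y}+k)-g_{m_{\bar y}}(n_{\bar\omega})-c .
$$

Then $|u_\omega|\le B$. Suppose first that the $n_\omega$ are independent Poisson variables with means $a_\omega=\ell p_\omega$, and let

$$
\Lambda=\prod_\omega(1+\lambda u_\omega)^{n_\omega}e^{-\lambda a_\omega u_\omega}.\tag{A.5}
$$

The law of the counts, multiplied by $\Lambda$, is $\prod_\omega\mathrm{po}(n_\omega;a_\omega(1+\lambda u_\omega))$. This is a product over the cells of measures $\nu$ from Lemma 2. By (7),

$$
\mathbb E\,\Lambda\exp\left(-\frac{\lambda^2K}{1-6\varepsilon}\right)\le1.
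$$

Put $D=\sum_\omega(n_\omega-a_\omega)u_\omega$ and $V=\sum_\omega n_\omega u_\omega^2+2K$. Since $\ln(1+x)\ge x-x^2/(2(1-\varepsilon))$ for $|x|\le\varepsilon$,

$$
\mathbb E\exp\left(\lambda D-\frac{\lambda^2V}{2(1-6\varepsilon)}\right)\le1 .
$$

We have $1-6\varepsilon=s|\lambda|$. By Markov's inequality, except with probability $e^{-t}$,

$$
\pm D\le(6B+s)t+\frac V{2s}.\tag{A.6}
$$

The actual counts are distributed as the Poisson counts conditioned on having sum $\ell$. This condition has probability at least $1/(e\sqrt\ell)$. Hence for the actual sample (A.6) fails with probability at most $e\sqrt\ell\,e^{-t}$.

Let $J=\lceil\sqrt\ell\,\rceil\le9\sqrt\ell/8$. Take a union bound over both signs, the $\ell+1$ pairs $(m_0,m_1)$, the midpoints $c$ of $J$ equal parts of $I_\ell$, and $s\in\{B/2,B,\dots,JB/2\}$. The total probability of failure is at most

$$
2e(\ell+1)J^2\sqrt\ell\,e^{-t}\le(\ell+1)^3e^{-t}=\eta .
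$$

Outside this event choose $m_y=\ell_y$ and the midpoint $c$ nearest to $\mathrm M_e$. Then $u_\omega=L_\omega-c$, $D=\ell(\mathrm M_e-\mathrm M)$, and

$$
V=\ell\hat v+\ell(\mathrm M_e-c)^2\le\ell\hat v+B^2/4\le\ell B^2 .
$$

Thus $s^*=\sqrt{V/(2t)}\le JB/2$, and some grid value $s$ lies in $[s^*,s^*+B/2]$. For this value (A.6) gives

$$
|D|\le\sqrt{2Vt}+\tfrac{13}2Bt\le\sqrt{2\ell\hat vt}+B\sqrt{t/2}+\tfrac{13}2Bt\le\sqrt{2\ell\hat vt}+7Bt .\qquad∎
$$

**Proof of Statement.** If $\pi_0\pi_1=0$, then $\mathrm M_e=\mathrm M=\ln k$. Otherwise put

$$
B_*=\ln(1+\max(\ell_0,\ell_1)),\qquad \mathrm M_y=\frac1{\pi_y}\sum_ip_i^yL_i^y,\qquad D_y=\sum_in_i^y(L_i^y-\mathrm M_y).
$$

Then

$$
\ell(\mathrm M_e-\mathrm M)=D_0+D_1+(\ell_1-\ell\pi_1)(\mathrm M_1-\mathrm M_0),\tag{A.7}
$$

and $|\mathrm M_1-\mathrm M_0|\le B_*$ by (1). Given the labels and the objects of class $\bar y$, the variable $D_y$ is a sum of $\ell_y$ independent centered terms with range at most $B_*$. Hoeffding's lemma and the Cauchy–Schwarz inequality give

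$$
\mathbb E\left[e^{\pm\lambda(D_0+D_1)/B_*}\mid y_1,\dots,y_\ell\right]\le e^{\lambda^2\ell/4}.
$$

Also, $\mathbb Ee^{\lambda|\ell_1-\ell\pi_1|}\le2e^{\lambda^2\ell/8}$. Hence $\mathbb E\exp(\lambda\ell|\mathrm M_e-\mathrm M|/B_*)\le4e^{3\lambda^2\ell/8}$ for $\lambda>0$, and

$$
\mathbb P\{|\mathrm M_e-\mathrm M|\ge B_*x\}\le4e^{-2\ell x^2/3}.
$$

Setting this probability to $\eta/2$ and applying Theorem 2 at level $\eta/2$ proves (9). The comparison with (3) follows from $\ln(8/\eta)\le3\ln(1/\eta)$ for $\eta\le1/3$. ∎

**Proof of Theorem 3(a).** We construct a change of measure under which the required deviation is typical.

Put $z=\sqrt{2t_0}$, $\vartheta=B^{-3}$ and $\tau=(1+\vartheta)\ell$. Extend the sample to an infinite independent sequence with cell-class pairs $\omega_1,\omega_2,\dots$ Let $N$ be an independent Poisson variable with mean $\tau$. The counts $N_\omega$ of the first $N$ observations are independent Poisson variables with means $a_\omega=\tau p_\omega$. Write $\langle w\rangle=\sum_\omega p_\omega w_\omega$ and define

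$$
f_\omega=\ln(\ell\pi_{\bar y}+k)-g_{2\ell}(N_{\bar\omega}),\qquad\Gamma=\sum_iH(a_i^0)H(a_i^1)\le\tau,
$$

$$
\mu=\langle f\rangle,\qquad s=\sqrt{\langle(f-\mu)^2\rangle+2\Gamma/\tau}.
$$

All $f_\omega$ and $L_\omega$ lie in $[\ln(\ell+k)-3B,\ \ln(\ell+k)]$. Both $\mu$ and $s$ are 1-Lipschitz functions of $f$ in the norm $\langle w^2\rangle^{1/2}$.

*Step 1: a conditional inequality.* Consider random weights $|w_\omega|\le b$ such that $w_{(i,y)}$ is determined by $N$, the labels and the objects of class $\bar y$. Let $\mathcal J$ be a set of $m$ indices determined by $N$. Then

$$
\mathbb P\left\{\Bigl|\sum_{j\in\mathcal J}(w_{\omega_j}-\langle w\rangle)\Bigr|>x,\ \ m\langle w^2\rangle\le\Sigma\right\}\le C\exp\left(-\frac{x^2}{C(\Sigma+bx)}\right),\tag{A.8}
$$

where $C$ depends only on the lower bound for $\pi_0,\pi_1$.

To see this, split the sum as in (A.7). Given $N$, the labels and the other class, the sum within class $y$ has independent centered terms. On the event in question its conditional variance is at most $\Sigma/\pi_y$, so Bernstein's inequality applies. On the same event the mean of $w$ in class $y$ has modulus at most $\sqrt{\Sigma/(m\pi_y)}$. Hoeffding's inequality for the labels therefore bounds the third term.

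*Step 2: comparison of the two samples.* Call an event *rare* if, for some constant $C$, its probability is at most $\exp(-\ell/B^C)$ for large $\ell$. By Bernstein's inequality and (A.8), the following hold outside a rare event:

- $|N-\tau|\le\vartheta\ell/2$ and $|\ell_y/(\ell\pi_y)-1|\le\vartheta$ for $y=0,1$;
- $\left|\sum_ih(N_i^0)h(N_i^1)-\Gamma\right|\le\ell/B$;
- the averages of $f-\ln(\ell+k)$ and its square over the first $N$ observations are within $B^{-2}$ of their means $\langle\cdot\rangle$;
- the same is true of $L-\ln(\ell+k)$ and its square over the first $\ell$ observations.

Given the counts $N_\omega$ with $N\ge\ell$, each $n_\omega$ is hypergeometric. Vandermonde's identity gives

$$
\mathbb E\left[\frac{1+N_\omega}{1+n_\omega}\Bigm|(N_\omega)\right]=\binom N\ell^{-1}\sum_{j\ge0}\binom{N_\omega+1}{j+1}\binom{N-N_\omega}{\ell-j}\le\frac{N+1}{\ell+1}.
$$

Put $Y=\sum_\omega p_\omega\ln\frac{1+N_{\bar\omega}}{1+n_{\bar\omega}}$. When $|N-\tau|\le\vartheta\ell/2$, this variable is nonnegative, and by Jensen's inequality its conditional mean is at most $2\vartheta$. So $Y\le B^{-2}$ with conditional probability at least $1-2/B$.

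Let $\mathcal E$ be the event that $Y\le B^{-2}$ and the four listed properties hold. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ we have $\langle|f-L|\rangle=O(B^{-2})$, and so $\langle(f-L)^2\rangle=O(1/B)$. Deleting one observation changes $K$ by at most one, so $K=\Gamma+o(\ell)$. Consequently,

$$
\sqrt{\hat v}=s+o(1)\quad\text{uniformly on }\mathcal E.\tag{A.9}
$$

Put $\tilde D=\sum_\omega N_\omega(f_\omega-\mu)$. For $N\ge\ell$,

$$
\tilde D-\ell(\mathrm M_e-\mathrm M)=\sum_{j\le\ell}\bigl((f-L)_{\omega_j}-\langle f-L\rangle\bigr)+\sum_{\ell<j\le N}(f_{\omega_j}-\mu).
$$

Apply (A.8) to these sums with weights $f-L$ and $f-\ln(\ell+k)$. In both cases take $\Sigma=O(\ell/B)$, $b=3B$ and $x=z\sqrt\ell\,B^{-1/4}$. Except on a part of $\mathcal E$ of probability $O(\exp(-z^2\sqrt B/C))=o(\eta)$, we obtain

$$
\ell(\mathrm M_e-\mathrm M)=\tilde D+o(z\sqrt\ell).\tag{A.10}
$$

*Step 3: the change of measure.* The Poincaré inequality gives $\operatorname{Var}f_\omega\le a_{\bar\omega}\mathbb E(1+N_{\bar\omega})^{-2}\le1$. Hence $\mu$ and $s$ have variances at most one. By (A.9), $s\ge\sqrt{v_0}/2$ with probability tending to one.

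Fix a small $\xi>0$. By Chebyshev's inequality and the pigeonhole principle, there are nonrandom $c$ and $s_0\ge\sqrt{v_0}/2$, depending on $\ell$, such that for large $\ell$

$$
\mathbb P\{|\mu-c|\le\xi,\ |s-s_0|\le\xi\}\ge\kappa_0 .
$$

Here $\kappa_0>0$ depends only on $\xi$.

Put $u=f-c$, so that $|u_\omega|\le4B$. For $|\zeta|\le2z$, let

$$
\lambda=\frac{\zeta}{s_0\sqrt\tau},\qquad\varepsilon=\frac{8Bz}{s_0\sqrt\tau}=O(B\ell^{-\rho/2}).
$$

Define $\Lambda$ by (A.5) with the counts $N_\omega$. Then $\mathbb E\Lambda=\prod_i(1+T_i)\ge1$, where $T_i$ is the quantity $T$ of Lemma 2 for cell $i$, with $m_0=m_1=2\ell$. By (6), $T_i=O(\lambda^2)$ and $\ln\mathbb E\Lambda=\lambda^2(\Gamma+o(\ell))$.

Let $\mathbb P_\zeta$ have density $\Lambda/\mathbb E\Lambda$. On $\mathcal E$ we have $\sum_\omega N_\omega u_\omega^2=\tau\langle u^2\rangle+o(\ell)$. Expanding the logarithm with error $O(|\lambda|^3B^3N)=o(z^2)$ gives, uniformly on $\mathcal E$,

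$$
\ln\frac{d\mathbb P_\zeta}{d\mathbb P}=\zeta W-\frac{\zeta^2}2U+o(z^2),\tag{A.11}
$$

where

$$
W=\frac{\tilde D+(N-\tau)(\mu-c)}{s_0\sqrt\tau},\qquad U=\frac{s^2+(\mu-c)^2}{s_0^2}.
$$

Since $\Lambda\le e^{\varepsilon(N+\tau)}$, we have $\mathbb E\Lambda^2\le e^{O(\varepsilon\ell)}$. By the Cauchy–Schwarz inequality, rare events have $\mathbb P_\zeta$-probability $o(1)$. The conditional law given the counts $N_\omega$ is unchanged. Therefore $\mathbb P_\zeta(\mathcal E)\to1$.

We next show that the change of measure hardly moves $(\mu,s)$. Under $\mathbb P_\zeta$ the cells are independent, and the law $\nu_i/(1+T_i)$ of cell $i$ is within total variation distance $T_i$ of $\nu_i^\circ$. Realize the original counts as $\Pi_\omega(a_\omega)$ with independent unit-rate Poisson processes. By (A.1), the two arrays can be coupled so that in each cell, except with probability $O(\lambda^2)$, both versions of each count lie between $N_\omega^\pm=\Pi_\omega((1\pm\varepsilon)a_\omega)$. By independence of increments,

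$$
\mathbb E\left[g_{2\ell}(N_\omega^+)-g_{2\ell}(N_\omega^-)\right]\le\mathbb E\frac{N^+_\omega-N^-_\omega}{1+N^-_\omega}\le\frac{2\varepsilon}{1-\varepsilon}.
$$

The two versions $f,f'$ therefore satisfy $\mathbb E\langle(f-f')^2\rangle=O(B\varepsilon+B^2\lambda^2)\to0$. It follows that

$$
\mathbb P_\zeta\{|\mu-c|\le2\xi,\ |s-s_0|\le2\xi\}\ge\kappa_0-o(1).\tag{A.12}
$$

*Step 4: the deviation.* Take $\zeta=\pm(1-\delta/2)z$ with the sign required in the theorem. By Markov's inequality, each of the ratios $d\mathbb P_{(1+\xi)\zeta}/d\mathbb P_\zeta$ and $d\mathbb P_{(1-\xi)\zeta}/d\mathbb P_\zeta$ is at most $e^z$ with $\mathbb P_\zeta$-probability at least $1-e^{-z}$. Let $A$ be the intersection of these two events, the event $\mathcal E$ and the event in (A.12). Then $\mathbb P_\zeta(A)\ge\kappa_0/2$ for large $\ell$.

In the rest of the proof, the constants in $O(\xi)$ do not depend on $\xi$ or $\ell$. On $A$ we have $U=1+O(\xi)$. By (A.11), the bounds on the two ratios give

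$$
\xi|\zeta|\,|W-\zeta U|\le\xi^2\zeta^2U/2+o(z^2).
$$

Thus $W=\zeta(1+O(\xi))$. For small $\xi$, (A.11) now yields on $A$

$$
\ln\frac{d\mathbb P_\zeta}{d\mathbb P}\le(1+O(\xi))\frac{\zeta^2}2\le(1-\delta/2)t_0 .
$$

Hence $\mathbb P(A)\ge\kappa_0\eta^{1-\delta/2}/2$.

Remove from $A$ the exceptional event of (A.10) and the event $|N-\tau|>2z\sqrt\tau$. Both have probability $o(\eta)$, so the remaining event has probability greater than $\eta$. On it, (A.9), (A.10) and the definition of $W$ give

$$
\ell(\mathrm M_e-\mathrm M)=\zeta s_0\sqrt\ell\,(1+O(\xi)),\qquad\sqrt{\hat v}=s_0(1+O(\xi)).
$$

Since $Bt_0=o(z\sqrt\ell)$, choosing $\xi$ small enough proves the claim. ∎

**Proof of Theorem 3(b).** We use Le Cam's two-point argument. Let $P_d$ have $p_1^0=p_1^1=1/4+d/2$ and $p_2^1=1/2-d$, with fixed distributions inside the cells. Take $d=(1-\delta/2)\sqrt{t_0/(2\ell)}$.

Under $P_0$, with probability tending to one, $n_1^0,n_1^1\ge\ell/5$. For such samples $L_2^1-L_1^1=B+O(1)$ and $L_1^0-L_1^1=O(1)$, uniformly in $k$. The average risks of the same fitted histograms under $P_{-d}$ and $P_d$ then differ by $2d(B+O(1))$. So $\widehat{\mathrm M}$ misses one of them by more than $(1-\delta)B\sqrt{t_0/(2\ell)}$. For one of the two signs, this happens on an event of $P_0$-probability at least $1/3$.

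By Chebyshev's inequality, with $P_0$-probability at least $5/6$ both log-likelihood ratios of $P_{\pm d}$ to $P_0$ equal

$$
\frac\ell2\ln(1-4d^2)+O(d\sqrt\ell)=-(1-\delta/2)^2t_0(1+o(1)).
$$

Under the corresponding distribution $P_{\pm d}$, the miss therefore has probability at least $\frac16\exp\left(-(1-\delta/2)^2t_0(1+o(1))\right)$. This exceeds $\eta$ for large $\ell$. ∎
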